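# QUADRATIC PROGRAMMING WITH ONE NEGATIVE EIGENVALUE, FASTER THAN ENUMERATION

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Wolfe's simplex method for quadratic programming needs a convex objective. We allow the quadratic form one negative eigenvalue, which makes the problem NP-hard. For $n$ non-negative variables, any number of linear equations, and rational data of length $L$, an exact global minimum is found deterministically in time $\varphi^nL^{O(1)}$, where $\varphi=(1+\sqrt5)/2<1.619$. Enumeration takes time $2^nL^{O(1)}$. We also prove that such a problem has at most $\varphi^n$ strict local minimizers.

## CONTENTS

1. Introduction
2. Preliminaries
3. The Computation
4. Example
5. Proofs
6. Other Constraints and Uses

## 1. INTRODUCTION

We study the exact minimization, under linear constraints, of a quadratic function which is convex apart from one negative square. Besides convex quadratic programming, this covers the following problems.

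*Multiplicative programming.* To minimize a product of two affine functions plus a convex quadratic function.

*Economies of scale.* To minimize a convex quadratic cost less a quadratic discount on one aggregate quantity.

*Copositivity.* To decide whether a form with two negative eigenvalues is non-negative on the non-negative orthant.

We use the notation of Wolfe [1]. A prime denotes transposition, $A$ is $m$ by $n$, $p$ is a row vector, and $C$ is symmetric. The constraint set is

$$P=\{x\in\mathbb R^n:\ x\ge0,\ Ax=b\},\tag{1}$$

and the problem is:

$$\text{Minimize } f(x)=px+\tfrac12x'Cx\ \text{ over } P.\tag{2}$$

The parameter $\lambda$ of [1] is fixed here and absorbed into $p$. For rational data, $L\ge n$ denotes their total binary length.

Wolfe assumes that $C$ is positive semidefinite, so that every local minimum is global. We assume only that

$$\text{the form } h'Ch \text{ has at most one negative eigenvalue on } N=\{h:Ah=0\}.\tag{3}$$

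Under (3) there may be exponentially many local minimizers, and they need not be vertices.

**THEOREM 1.** There is a deterministic algorithm which, for rational data satisfying (3), finds an exact global minimizer of (2), or reports correctly that $P$ is empty or that $f$ is unbounded below on $P$. Its running time is $\varphi^nL^{O(1)}$.

The convex case has been settled in polynomial time by Kozlov, Tarasov and Khachiyan [2]; see [3] for recent progress on it. Pardalos and Vavasis [4] showed that one negative eigenvalue already makes (2) NP-hard. Vavasis [5] gave an approximation scheme whose cost is polynomial in the reciprocal of the error.

There are two standard routes to an exact solution. One examines every possible set of zero variables [7]. The other treats the concave direction as a parameter and traces a whole parametric convex program [6], as Wolfe's long form does. Both have the worst-case bound $2^n$, apart from polynomial factors. We know of no earlier bound with a smaller base that holds under (3) for all $m$. For concave objectives the base $\varphi$ is available, because it suffices to list the vertices, which are counted by McMullen's upper bound theorem [8]. That argument does not apply under (3): the minimum may lie in a face of any dimension, and even a simplex has $2^n-1$ non-empty faces.

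The present method differs in not having to guess all the zero variables. We show that after a suitable *half* of them are set to zero, the objective is convex on every feasible segment that reaches the minimizer from one side. The other side may still contain many local minima, but a search that always takes its shortest successful step stays out of it.

| | Wolfe's short form | Enumeration | This paper |
|---|---|---|---|
| Condition on $C$ | positive definite, or semidefinite with $p=0$ | none | (3) |
| Result | global minimum | global minimum | global minimum |
| Bound, omitting polynomial factors | $\binom{3n}{n}\approx6.75^n$ | $2^n$ | $\varphi^n\approx1.618^n$ |

Several ingredients are borrowed. The division of the active constraints into an ascending and a descending part is the idea of Seidel's proof [9] of the asymptotic upper bound theorem; we carry it from vertices to arbitrary local minimizers. The double cone of Lemma 1 is familiar from the study of quasi-convex quadratics [10]. Guessing part of a solution and completing it efficiently is in the spirit of [11], and the derandomization by blocks follows [11, 12]. Lemma 3 is a standard rounding argument; compare [13].

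Theorem 1 adds nothing to [2] in the convex case, and it treats one value of $\lambda$ at a time. We have not obtained a base below 2 for general problems with two or more negative eigenvalues. Section 4 shows that some exponential dependence on $n$ is necessary under (3), unless the Exponential Time Hypothesis fails.

## 2. PRELIMINARIES

For $x\in P$ and $I\subseteq\{1,\dots,n\}$ put

$$Z(x)=\{j:x_j=0\},\qquad P_I=\{z\in P: z_j=0\text{ for }j\in I\},$$

$$T(x)=\{h\in N:h_j=0\text{ for }j\in Z(x)\}.$$

Condition (3) is assumed throughout. No non-degeneracy is assumed. Statements about computation refer to rational data; the others hold for real data.

**LEMMA 1.** One can find in polynomial time a row vector $r$ such that

$$K=\{h\in N:\ h'Ch<0,\ rh>0\}$$

is convex and open in $N$, and every $h\in N$ with $h'Ch<0$ belongs to $K$ or to $-K$.

*Proof.* Diagonalize the form on $N$ by symmetric Gaussian elimination. If no coefficient is negative, take $r=0$. Otherwise exactly one is, and on $N$ we have

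$$h'Ch=g(h)-\kappa\,(rh)^2,$$

with $\kappa>0$ and $g$ positive semidefinite. Then $K=\{h\in N:\sqrt{g(h)}<\sqrt\kappa\,rh\}$. Since $\sqrt g$ is a seminorm, $K$ is convex and open in $N$. Finally, $h'Ch<0$ forces $rh\ne0$. ∎

In particular, $f$ is convex on each slice $\{x:Ax=b,\ rx=t\}$. The next theorem is the basis of the method.

**THEOREM 2.** Let $x$ be a local minimizer of (2). There are disjoint sets $D^-,D^+\subseteq Z(x)$ such that

$$(z-x)'C(z-x)\ge0\tag{4}$$

in each of the following cases:

(i) $z\in P_{D^-}$ and $rz\le rx$;

(ii) $z\in P_{D^+}$ and $rz\ge rx$.

*Proof.* If $K$ is empty, take both sets empty. Suppose it is not.

For $h\in T(x)$, the point $x+th$ is feasible for all small $t$ of either sign. Local minimality therefore gives $h'Ch\ge0$. Thus the subspace $T(x)$ does not meet the convex set $K$, which is open in $N$. By the separation theorem, some linear function on $N$ vanishes on $T(x)$ and is positive on $K$.

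Now $T(x)$ is the common kernel in $N$ of the coordinates $h_j$, $j\in Z(x)$. So this function has the form

$$\ell(h)=\sum_{j\in Z(x)}y_jh_j.$$

Put $D^-=\{j:y_j<0\}$ and $D^+=\{j:y_j>0\}$.

In case (i),

$$\ell(z-x)=\sum_{j\in D^+}y_jz_j\ge0,$$

so $z-x\notin-K$. Also $z-x\notin K$, because $rz\le rx$. Lemma 1 gives (4). Case (ii) follows on replacing $r,K,\ell$ by their negatives. ∎

The supports of the strict local minimizers of a quadratic program form an antichain. This gives the usual bound $\binom{n}{\lfloor n/2\rfloor}$ on their number; see [14] for the case of the simplex. Under (3), Theorem 2 improves that bound exponentially. We shall use the identity $\varphi^{-2}+\varphi^{-1}=1$.

**THEOREM 3.** For every $0<\rho<1$,

$$\sum_x\rho^{|Z(x)|/2}(1-\rho)^{\,n-|Z(x)|}\le1,\tag{5}$$

where the sum is over the strict local minimizers of (2). In particular there are at most $\varphi^n$ of them.

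*Proof.* Let $x\ne z$ be strict local minimizers. On the segment joining them, $f$ is a quadratic with a strict local minimum at each end. Hence

$$(z-x)'C(z-x)<0.\tag{6}$$

Form a random set $I$ by including each index independently with probability $\rho$. Let $E_x$ be the event $D^-(x)\subseteq I\subseteq Z(x)$.

These events are disjoint. For suppose that $E_x$ and $E_z$ both occur, with the names chosen so that $rz\le rx$. Then $D^-(x)\subseteq I\subseteq Z(z)$, so case (i) of Theorem 2 applies and contradicts (6). Adding the probabilities gives

$$\sum_x\rho^{|D^-(x)|}(1-\rho)^{\,n-|Z(x)|}\le1.$$

The same holds with $D^+$ in place of $D^-$. Average the two inequalities and use

$$\tfrac12\left(\rho^{|D^-|}+\rho^{|D^+|}\right)\ge\rho^{(|D^-|+|D^+|)/2}\ge\rho^{|Z(x)|/2}.$$

This proves (5). For $\rho=\varphi^{-2}$, every term of (5) equals $\varphi^{-n}$. ∎

To compute with Theorem 2 we need a deterministic substitute for the random set. Say that $I$ *separates* a pair $(D,S)$ of disjoint sets if $D\subseteq I$ and $I\cap S=\emptyset$. The *weight* of the pair is $2|D|+|S|$. A random set with $\rho=\varphi^{-2}$ separates a pair of weight $w$ with probability exactly $\varphi^{-w}$.

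**LEMMA 2.** In time $\varphi^nn^{O(1)}$ one can construct a list $\mathcal I_n$ of subsets of $\{1,\dots,n\}$ such that every pair of weight at most $n$ is separated by a member of the list.

*Proof.* Divide the indices into six blocks, each of size at most $a=\lceil n/6\rceil$. Fix a block and an integer $w$ with $0\le w\le n$. Consider the pairs within this block of weight at most $w$; there are at most $3^a$ of them.

By averaging over the random set, for any collection of these pairs there is a subset of the block separating at least the fraction $\varphi^{-w}$ of the collection. Repeatedly choose a subset which separates as many of the remaining pairs as possible. After $k$ choices, at most $3^a\exp(-k\varphi^{-w})$ pairs remain. So the process ends with a list of at most $3a\varphi^w$ subsets.

No subset is chosen twice. There are therefore at most $2^a$ rounds, each comparing at most $2^a$ subsets with at most $3^a$ pairs. The work for all blocks and all $w$ is $12^an^{O(1)}$, and $12<\varphi^6$.

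For each choice of non-negative integers with $w_1+\dots+w_6=n$, form all unions of six sets, the $i$-th taken from the list for block $i$ and weight $w_i$. These unions make up $\mathcal I_n$. Their number is at most $(n+1)^5(3a)^6\varphi^n$.

A pair of weight at most $n$ has traces on the blocks whose weights are bounded by some such $w_1,\dots,w_6$. Hence one of the unions separates it. ∎

Call $x\in P$ a *basic point* if $C$ is positive definite on $T(x)$ and the gradient of $f$ at $x$ is orthogonal to $T(x)$. Vertices are basic points, since for them $T(x)=\{0\}$.

**LEMMA 3.** Let the data be rational, and let $P$ be non-empty and bounded.

(a) One can compute an integer $H\ge2$, with $\log H=L^{O(1)}$, such that $|f(x)|\le H$ and $|rx|\le H$ on $P$, and such that at basic points $f(x)$ and $rx$ are rationals with denominators at most $H$.

(b) From any rational $x\in P$ one can find in polynomial time a basic point at which $f$ is no larger.

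(c) Some global minimizer is a basic point.

*Proof.* (a) A basic point with zero set $Z$ satisfies, for some $u$,

$$Ax=b,\qquad x_j=0\ \ (j\in Z),\qquad (Cx+p'+A'u)_j=0\ \ (j\notin Z).$$

By positive definiteness, all solutions of this system have the same $x$-part. So basic points have length $L^{O(1)}$, by Cramer's rule. Since $P$ is the convex hull of its vertices, (a) follows.

(b) If $C$ is not positive definite on $T(x)$, diagonalization gives a non-zero $h\in T(x)$ with $h'Ch\le0$. Choose its sign so that $(p+x'C)h\le0$. Move along $h$ until a new coordinate vanishes, as must happen because $P$ is bounded.

If $C$ is positive definite on $T(x)$, let $y$ minimize $f$ on $x+T(x)$. Move toward $y$ until a new coordinate vanishes or $y$ is reached.

Neither move increases $f$. A move which creates no new zero ends at a basic point, so at most $n+1$ moves are needed.

The vectors $\pm h$ and $y$ depend only on the data and on $Z(x)$, and have length $L^{O(1)}$. A move replaces $x$ by one of

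$$y,\qquad x-\frac{x_j}{h_j}h,\qquad \frac{x_jy-y_jx}{x_j-y_j}.$$

In homogeneous integer coordinates each of these is a linear map with coefficients of length $L^{O(1)}$. All lengths therefore remain polynomial.

(c) Apply the same moves to any global minimizer. ∎

## 3. THE COMPUTATION

In this section $P$ is non-empty and bounded. The general case is reduced to this one in Section 5. Put

$$\varepsilon=\frac1{4H^2},\qquad\delta=\frac{\varepsilon}{2H^3}.$$

Given a set $I$ and a direction $s\in\{r,-r\}$, define

$$\psi(t)=\min\{f(x):\ x\in P_I,\ sx=t\}.\tag{7}$$

By Lemma 1, this is a convex quadratic program once its equations have been eliminated. By [2], a convex quadratic program with rational data and a finite minimum can be solved exactly in polynomial time. The function $\psi$ itself need not be convex.

### SEARCH OF ONE FACE

The input is the pair $(I,s)$.

**Initiation.** If $P_I$ is empty, stop. Otherwise find the least and greatest values $t_0,t_1$ of $sx$ on $P_I$. Set $\alpha=-H$ and $\beta=\psi(t_0)$, and let $z$ solve (7) for $t_0$.

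**Recursion.** While $\beta-\alpha>3\varepsilon$, set $\gamma=(\alpha+\beta)/2$ and perform the following *walk*, starting from $t=t_0$.

1. If $\psi(t)\le\gamma+\varepsilon$, the walk *succeeds*. Set $\beta=\psi(t)$ and let $z$ solve (7) for $t$.

2. Otherwise, among the steps $\sigma=\delta,2\delta,4\delta,\dots$ with $t+\sigma\le t_1$, find the **smallest** for which
$$\psi(t+\sigma)\le\tfrac12\left(\psi(t)+\gamma\right).\tag{8}$$
If there is none, the walk *fails*; set $\alpha=\gamma$. If there is one, replace $t$ by $t+\sigma$ and return to step 1.

**Termination.** Apply Lemma 3(b) to $z$ and return the basic point obtained.

### THE COMPLETE METHOD

**Initiation.** Compute $r$, $H$ and the list $\mathcal I_n$.

**Recursion.** For every $I\in\mathcal I_n$, run the searches $(I,r)$ and $(I,-r)$.

**Termination.** Among the points returned, take one with the least value of $f$. It is a global minimizer.

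## 4. EXAMPLE

We use the Klee–Minty cube [15], which has a plane projection preserving all its vertices [16]. Let $0<\eta<1/2$ and $u_0=0$. For $j=1,\dots,d$ put

$$x_{2j-1}=u_j-\eta u_{j-1},\qquad x_{2j}=1-\eta u_{j-1}-u_j.$$

Requiring $x\ge0$ and eliminating $u$ gives a set of the form (1) with $n=2d$. On it $0\le u_j\le1$ and $x_{2j-1}+x_{2j}>0$. Since

$$x_{2j-1}x_{2j}=u_j-\eta u_{j-1}-u_j^2+\eta^2u_{j-1}^2,$$

the squares telescope in

$$q=\sum_{j=1}^d\eta^{-2j}x_{2j-1}x_{2j}=(\text{a linear function of }u)-\eta^{-2d}u_d^2 .$$

Thus $q$ satisfies (3). It is non-negative on the cube and vanishes exactly at the $2^d$ vertices. So the base $\varphi$ in Theorem 3 cannot be replaced by any number below $\sqrt2$.

For $d=2$ and $\eta=1/4$, take $rx=u_2$. The sets of Theorem 2 are as follows.

| Minimizer $(u_1,u_2)$ | Zero set | $\ell(h)$ | $D^-$ | $D^+$ |
|---|---|---|---|---|
| $(0,0)$ | $\{1,3\}$ | $h_1/4+h_3$ | $\emptyset$ | $\{1,3\}$ |
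| $(1,1/4)$ | $\{2,3\}$ | $-h_2/4+h_3$ | $\{2\}$ | $\{3\}$ |
| $(1,3/4)$ | $\{2,4\}$ | $h_2/4-h_4$ | $\{4\}$ | $\{2\}$ |
| $(0,1)$ | $\{1,4\}$ | $-h_1/4-h_4$ | $\{1,4\}$ | $\emptyset$ |

Each minimizer has two zeros, but at most one of them has to be guessed.

The same cube shows that exponential time is to be expected. Let $B$ be a zero-one matrix with $k\ge1$ rows, $d$ columns, and three ones in each row. Let $e$ be the vector of ones. Take $\eta=1/(12k)$ and

$$f=q+\|Bu-e\|^2,$$

which again satisfies (3).

If $Bu=e$ has a zero-one solution, some vertex lies within $\eta$ of it in every coordinate. At that vertex $f\le9k\eta^2\le1/16$.

Conversely, suppose $f\le1/16$ at a feasible point. For each $j$, one of $x_{2j-1},x_{2j}$ is at most $\eta/4$, so $u_j$ is within $5\eta/4$ of 0 or 1. After rounding $u$, each entry of $Bu-e$ is an integer of absolute value at most $1/4+15\eta/4<1$, and hence is zero.

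So problem (2), with $2d$ variables and under (3), decides one-in-three satisfiability on $d$ variables. The usual reduction from 3-satisfiability to that problem has linear size. By [17], a running time $2^{o(n)}L^{O(1)}$ in Theorem 1 would contradict the Exponential Time Hypothesis.

## 5. PROOFS

It remains to justify the two terminations of Section 3. Until the last paragraph of this section $P$ is non-empty and bounded. Let $x^*$ be a global minimizer which is a basic point, let $f^*=f(x^*)$, and let $D^\pm$ be the sets given by Theorem 2 for $x^*$. Call $(I,s)$ *good* if

$$s=r\ \text{ and }\ D^-\subseteq I\subseteq Z(x^*),\qquad\text{or}\qquad s=-r\ \text{ and }\ D^+\subseteq I\subseteq Z(x^*).$$

**THEOREM 4.** Every search $(I,s)$ takes time $L^{O(1)}$, and any point it returns is feasible. If $(I,s)$ is good, it returns a global minimizer.

*Proof.* Feasibility is clear, since $z$ always solves one of the programs (7).

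*Running time.* The numbers $\alpha,\beta,\gamma$ lie in $[-H,H]$. By (8), each move of a walk at least halves $\psi(t)-\gamma$. This quantity starts at no more than $2H$, and the walk ends once it is at most $\varepsilon$. So a walk has $O(\log H)$ moves. Each move tries $O(\log H)$ steps, since $t_1-t_0\le2H$.

After a walk, the width $w=\beta-\alpha$ is replaced by at most $w/2+\varepsilon$. Hence $w-2\varepsilon$ is at least halved, and there are $O(\log H)$ walks. In all, $O(\log^3H)$ programs (7) are solved.

Every argument of $\psi$ lies in $[-H,H]$ and differs from $t_0$ by an integer multiple of $\delta$. So these programs, and their values, have length $L^{O(1)}$. The numbers $\alpha$ and $\gamma$ arise from such values and $-H$ by $O(\log H)$ averagings, and also have polynomial length.

*A one-sided inequality.* Now let $(I,s)$ be good, and put $t^*=sx^*$. Then $x^*\in P_I$, so $t_0\le t^*\le t_1$ and $\psi(t^*)=f^*$.

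Let $t_0\le t<t^*$, and let $x$ solve (7) for $t$. By Theorem 2, $(x-x^*)'C(x-x^*)\ge0$. Hence $f$ is convex on the segment from $x$ to $x^*$. This segment lies in $P_I$ and meets every slice between $t$ and $t^*$. Consequently

$$0\le\psi(\tau)-f^*\le\frac{t^*-\tau}{t^*-t}\,\bigl(\psi(t)-f^*\bigr)\qquad(t\le\tau\le t^*).\tag{9}$$

We deduce that

$$\psi(\tau)\le f^*+\varepsilon\quad\text{if }t_0\le\tau\le t^*\text{ and }t^*-\tau<\delta.\tag{10}$$

This is clear if $t^*=t_0$. Otherwise $t_0$ and $t^*$ are distinct values of $sx$ at basic points, since $t_0$ is attained at a vertex of $P$. So $t^*-t_0\ge H^{-2}$. Then (9), with $t=t_0$, gives $\psi(\tau)-f^*\le\delta H^2\cdot2H=\varepsilon$.

*Every walk with $\gamma\ge f^*$ succeeds.* We show by induction that such a walk keeps $t\le t^*$ and never fails. Initially $t=t_0\le t^*$.

Suppose that $t\le t^*$ and that step 2 is reached. Then $\psi(t)>f^*+\varepsilon$, so $t^*-t\ge\delta$ by (10). Let $\bar\sigma$ be the largest of $\delta,2\delta,4\delta,\dots$ which does not exceed $t^*-t$. Then $\bar\sigma>(t^*-t)/2$, and (9) gives

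$$\psi(t+\bar\sigma)\le\tfrac12\bigl(\psi(t)+f^*\bigr)\le\tfrac12\bigl(\psi(t)+\gamma\bigr).$$

Thus $\bar\sigma$ satisfies (8), and the walk does not fail. The step taken is the smallest satisfying (8), so it is at most $\bar\sigma$. The new value of $t$ is therefore still at most $t^*$. Since the walk is finite, it succeeds.

*Conclusion.* The number $\alpha$ is raised to $\gamma$ only when a walk fails, and hence only when $\gamma<f^*$. So $\alpha\le f^*$ throughout. At termination,

$$f(z)=\beta\le f^*+3\varepsilon<f^*+H^{-2}.$$

The basic point returned has a value in $[f^*,f^*+H^{-2})$. This value and $f^*$ both have denominators at most $H$, so they are equal. ∎

**Proof of Theorem 1.** Linear programming decides whether $P$ is empty and whether it is bounded.

Suppose first that $P$ is non-empty and bounded. Let $D$ be the smaller of $D^-$ and $D^+$, and let $S$ be the complement of $Z(x^*)$. Since $D^-$ and $D^+$ are disjoint subsets of $Z(x^*)$,

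$$2|D|+|S|\le|Z(x^*)|+|S|=n.$$

By Lemma 2, some $I\in\mathcal I_n$ satisfies $D\subseteq I\subseteq Z(x^*)$. One of $(I,r)$ and $(I,-r)$ is then good. By Theorem 4 the complete method returns a global minimizer, in time $\varphi^nL^{O(1)}$.

For unbounded $P$ we use the following published facts.

* A quadratic function bounded below on a non-empty polyhedron attains its minimum [18]. For rational data, it does so at a rational point of length polynomial in $L$ [13].
* If $\gamma$ is rational and $\{x\in P:f(x)\le\gamma\}$ is non-empty, this set contains a rational point of length polynomial in $L$ and the length of $\gamma$ [13].

By the first fact, we can compute an integer $M$ of length $L^{O(1)}$ such that, if $f$ is bounded below, its minimum exceeds $-M$ and is attained at a point with $\sum_jx_j\le M$. By the second, we can compute an integer $M_1\ge M$ of length $L^{O(1)}$ such that, if $f$ is unbounded below, some feasible point has $f(x)\le-M$ and $\sum_jx_j\le M_1$.

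Adjoin a variable $x_{n+1}\ge0$ and the equation $x_1+\dots+x_{n+1}=M_1$. The new constraint set is non-empty and bounded, and (3) still holds. Solve this problem, in time $\varphi^{n+1}L^{O(1)}$. If its minimum is at most $-M$, the original problem is unbounded below. Otherwise its minimizer solves the original problem. ∎

## 6. OTHER CONSTRAINTS AND USES

*Storage.* For bounded $P$, the list $\mathcal I_n$ may be replaced by $\lceil k\varphi^n\rceil$ independent random sets with $\rho=\varphi^{-2}$. Each gives a good pair with probability at least $\varphi^{-n}$. The method then needs only polynomial space, and it finds a global minimizer with probability at least $1-e^{-k}$.

*Few zero variables.* If $P$ is bounded and every global minimizer has at most $k$ zeros, the set $D$ of Section 5 has at most $k/2$ elements. It suffices to search the sets $I$ of size at most $\lfloor k/2\rfloor$. The time is $n^{\lfloor k/2\rfloor}L^{O(1)}$, against $n^kL^{O(1)}$ for enumeration.

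*Upper bounds.* Suppose the constraints are $Ax=b$ and $0\le x_j\le c_j$, with every $c_j>0$, and that (3) holds. Enumeration examines $3^n$ cases. Introducing slack variables and applying Theorem 1 gives $\varphi^{2n}<2.62^n$. A random choice of faces reduces this to $5^{n/2}<2.24^n$.

Independently for each $j$, fix $x_j=0$ with probability $\rho$, fix $x_j=c_j$ with probability $\rho$, and otherwise leave $x_j$ unfixed. Take $\rho=(5-\sqrt5)/10$, so that $\rho(1-\rho)=1/5$ and $1-2\rho=1/\sqrt5$.

Let $x^*$ have $k$ variables at a bound. Theorem 2, applied to the problem with slacks, selects $i\le k/2$ of these bounds. The chosen face is good, for one of the two directions, if it imposes those $i$ bounds and imposes no bound that is inactive at $x^*$. This has probability

$$\rho^{\,i}(1-\rho)^{k-i}(1-2\rho)^{n-k}\ \ge\ \bigl(\rho(1-\rho)\bigr)^{k/2}(1-2\rho)^{n-k}=5^{-n/2}.$$

Hence $\lceil5^{n/2}\rceil$ trials, each taking polynomial time, find a global minimizer with probability at least $1-1/e$.

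*Copositivity.* Let the rational $n$ by $n$ matrix $C$ have at most two negative eigenvalues. Diagonalization gives a rational row vector $c$ such that the form has at most one negative eigenvalue on $\{h:ch=0\}$. If some $x\ge0$ has $x'Cx<0$, it can be scaled so that $cx\in\{-1,0,1\}$. Each of the three problems

$$\text{Minimize } x'Cx\quad\text{subject to } x\ge0,\ cx=\theta\qquad(\theta=-1,0,1)$$

satisfies (3). By Theorem 1, the copositivity of $C$ can be decided in time $\varphi^nL^{O(1)}$.

## REFERENCES

(Items 1–7 concern algorithms for quadratic programs and their complexity.)

[1] Wolfe, P., The Simplex Method for Quadratic Programming, RAND Paper P-1205 (1957, revised 1959); Econometrica 27, 382–398 (1959).

[2] Kozlov, M. K., S. P. Tarasov and L. G. Khachiyan, The Polynomial Solvability of Convex Quadratic Programming, USSR Comput. Math. Math. Phys. 20(5), 223–228 (1980).

[3] Cui, B., H. Li and X. Miao, Extending Tardos's Theorem to Separable Convex Quadratic Programming, arXiv:2610.07465 (2026).

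[4] Pardalos, P. M. and S. A. Vavasis, Quadratic Programming with One Negative Eigenvalue Is NP-Hard, J. Global Optim. 1, 15–22 (1991).

[5] Vavasis, S. A., Approximation Algorithms for Indefinite Quadratic Programming, Math. Programming 57, 279–311 (1992).

[6] Konno, H., P. T. Thach and H. Tuy, Optimization on Low Rank Nonconvex Structures, Kluwer (1997).

[7] Murty, K. G., Linear Complementarity, Linear and Nonlinear Programming, Heldermann (1988).

[8] McMullen, P., The Maximum Numbers of Faces of a Convex Polytope, Mathematika 17, 179–184 (1970).

[9] Seidel, R., The Upper Bound Theorem for Polytopes: An Easy Proof of Its Asymptotic Version, Comput. Geom. 5, 115–116 (1995).

[10] Cottle, R. W. and J. A. Ferland, Matrix-Theoretic Criteria for the Quasi-Convexity and Pseudo-Convexity of Quadratic Functions, Linear Algebra Appl. 5, 123–136 (1972).

[11] Fomin, F. V., S. Gaspers, D. Lokshtanov and S. Saurabh, Exact Algorithms via Monotone Local Search, J. ACM 66(2) (2019).

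[12] Naor, M., L. J. Schulman and A. Srinivasan, Splitters and Near-Optimal Derandomization, Proc. 36th FOCS, 182–191 (1995).

[13] Vavasis, S. A., Quadratic Programming Is in NP, Inform. Process. Lett. 36, 73–77 (1990).

[14] Bomze, I. M., W. Schachinger and R. Ullrich, The Complexity of Simple Models: A Study of Worst and Typical Hard Cases for the Standard Quadratic Optimization Problem, Math. Oper. Res. 43, 651–674 (2018).

[15] Klee, V. and G. J. Minty, How Good Is the Simplex Algorithm?, Inequalities III, Academic Press, 159–175 (1972).

[16] Gärtner, B., C. Helbling, Y. Ota and T. Takahashi, Large Shadows from Sparse Inequalities, arXiv:1308.2495 (2013).

[17] Impagliazzo, R., R. Paturi and F. Zane, Which Problems Have Strongly Exponential Complexity?, J. Comput. System Sci. 63, 512–530 (2001).

[18] Frank, M. and P. Wolfe, An Algorithm for Quadratic Programming, Naval Res. Logistics Q. 3, 95–110 (1956).
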